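# An Anti-Vote Is Worth Two Votes: Tight Sample Costs for Error Shaping in LLM Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority vote discards everything in a reasoning trace except its final answer. Baek et al. (2026) proposed two ways to improve it: training the model to shape its errors, and letting it cast *anti-votes* against likely mistakes. We determine how much each can achieve in the private-signal model of voting. Suppose an optimal judge who reads whole traces needs about $k$ samples to reduce its error probability by a constant factor. For a fixed, sufficiently large number of answers, the best vote then needs $k^2$ samples with error shaping alone, $k^{3/2}$ with anti-votes alone, and $k^{4/3}$ with both. These worst-case rates are tight up to logarithmic factors, and we also find their dependence on the number of answers. In general the exponent is $1+1/q$, where error shaping adds one to $q$ and each available anti-vote weight adds two. Confidence weights on positive votes add nothing. We attain the rates with a single-sample reward that trains votes and anti-votes jointly, using weights that do not depend on the correct answer.

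## 1. Introduction

A standard way to improve LLM reasoning is to sample many solutions and return the most frequent answer (Wang et al., 2023). This fails when the samples share a mistake. The D-FUSEr framework of Baek et al. (2026) responds with a reward for diverse failures, and with anti-votes that are subtracted from the tally with a weight $\eta$.

That analysis treats the error distribution as a free parameter at fixed accuracy, and its main guarantees concern three answers. A model that does not know the correct answer, however, cannot choose its error distribution freely. One policy has to work whichever answer is correct. The proposed formula for $\eta$ also involves the correct answer, and training an anti-vote predictor is left open.

We therefore ask how close a trained vote can come to a judge who reads every trace, and whether anti-votes can do anything that error shaping cannot.

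**Contributions:** Let $k$ be the judge's sample cost. For a fixed, sufficiently large number of answers, we prove that the optimal worst-case costs are as follows, up to logarithmic factors.

| | No anti-votes | One anti-vote weight | $r$ anti-vote weights |
|---|---|---|---|
| Accuracy-maximizing votes | $\infty$ | $k^{3/2}$ | $k^{1+1/(2r)}$ |
| Shaped votes | $k^2$ | $k^{4/3}$ | $k^{1+1/(2r+1)}$ |

A quadratic upper bound already follows from Chierichetti & Kleinberg (2014) when the number of possible traces is bounded. We show that no combination of shaping, abstention and confidence weighting improves this exponent, while one anti-vote does. With logarithmically many anti-vote weights, the cost is nearly linear in $k$.

For the three combinations of the two D-FUSEr mechanisms, our bounds are also tight in the number of answers. We give a concave training objective whose maximizers attain all the rates. Finally, we show that the rate $k^{4/3}$ forces $\eta\approx k^{1/3}$.

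## 2. Preliminaries

Consider a task with $m\ge2$ possible answers. If the correct answer is $y\in[m]$, each sample independently produces a trace $s\sim P_y$ from a finite set $\mathcal S$. We call $(P_1,\dots,P_m)$ an *instance*. For $k\ge2$, it is *$k$-separated* if

$$h^2(P_y,P_j):=\sum_s\Big(\sqrt{P_y(s)}-\sqrt{P_j(s)}\Big)^2\ge \frac1k\qquad\text{for all }y\ne j.$$

We write $\mathbb E_y$ for expectation when $y$ is correct.

**Ballots.** Fix anti-vote weights $\eta_1,\dots,\eta_r>0$, where $r\ge0$. A ballot contains at most one vote and at most one anti-vote, and these name different answers. We record it as $B\in\mathbb R^m$, with entry $1$ at the vote, entry $-\eta_\ell$ at an anti-vote of weight $\eta_\ell$, and $0$ elsewhere. The answer with the largest total over $n$ ballots wins, with uniform tie-breaking. For $r=1$ this is the tally of Baek et al.

**Policies.** A policy is a randomized map from traces to ballots. It may depend on the instance but not on $y$. Its votes are *sincere* if every vote it casts goes to an answer maximizing $P_j(s)$. This choice maximizes single-sample accuracy under a uniform prior. Unrestricted votes are *shaped*. The *type* of a policy is

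$$q=2r\quad\text{for sincere votes},\qquad q=2r+1\quad\text{for shaped votes}.$$

**Cost.** Let $e_n$ be the error probability with $n$ samples, maximized over $y$. The *cost* of a procedure is the reciprocal of $\liminf_n-\frac1n\log e_n$. Let $N_q(m,k)$ be the supremum, over $k$-separated instances, of the infimum cost over weights and type-$q$ policies.

If the closest pair has $h^2=1/k$, the standard Bhattacharyya bounds show that the best procedure reading whole traces has cost between $k/2$ and $2k$. At the other extreme, a type-0 policy can have infinite cost whatever it does. For the distributions $(1,0)$, $(\frac12,\frac12)$, $(0,1)$, the second answer never receives a sincere vote.

## 3. Methodology

### 3.1. Evidence at Different Scales

We first explain the exponents informally. Two answers may differ only in that some event has probability $t$ under one and $t+\sqrt{t/k}$ under the other. Any scale $t\in[1/k,1]$ can occur. To give the correct answer an expected lead of $1/k$, the event must shift its score by $1/\sqrt{tk}$ on average.

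Casting an anti-vote of weight $w$ on this event, with a suitable probability, adds variance about $w\sqrt{t/k}$. With votes alone, a policy may be forced to vote whenever the event is *absent*, which adds variance about $1/(tk)$.

A cost of $k\rho$ allows variance $\rho/k$. One anti-vote weight can therefore handle scales spanning a factor $\rho^2$, while votes handle only $t\ge1/\rho$. Covering all scales requires $\rho^q=k$.

### 3.2. Geometric Anti-vote Weights

For $q\ge1$ and $r=\lfloor q/2\rfloor$, we set

$$L=\min\{m,\sqrt k\},\qquad \rho=(k/L^2)^{1/q},\qquad \eta_\ell=\rho^\ell\quad(1\le \ell\le r).\tag{1}$$

### 3.3. Tilted Failure Reward

For a correct answer $y$, a rival $j$ and a parameter $\lambda>0$, define

$$R_\lambda(B;y,j)=1-e^{\lambda(B_j-B_y)},\qquad J_\lambda(\pi)=\min_{y\ne j}\ \mathbb E_y\,R_\lambda(B;y,j).$$

The objective $J_\lambda$ is a minimum of linear functions of the policy $\pi$, so maximizing it is a linear program.

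Without anti-votes, the worst rival is the most common mistake. After an affine rescaling, the reward is then $1$ for the correct answer, $0$ for that mistake, and $e^\lambda/(1+e^\lambda)$ otherwise. As $\lambda\to0$, these become the values $1,0,\frac12$ of the D-FUSEr reward. Our objective also scores anti-votes, and it takes the worst case over $y$.

## 4. Theory

We state the main result first, followed by the bounds that imply it. All proofs are in Appendix A. The symbols $c,C$ denote positive constants, and $\widetilde\Theta$ hides powers of $\log(mk)$.

### 4.1. The Cost of Voting

**Theorem 4.1 (Optimal Sample Costs).** *For every fixed $q\ge1$ and every fixed $m\ge C_q$,*

$$N_q(m,k)=\widetilde\Theta\big(k^{1+1/q}\big).$$

*Moreover, uniformly over $m,k\ge C$,*

$$N_1=\widetilde\Theta(mk^2),\qquad N_2=\widetilde\Theta\big(\min\{m^2k^{3/2},\,mk^2\}\big),\qquad N_3=\widetilde\Theta\big(\min\{m^{7/3}k^{4/3},\,mk^2\}\big).$$

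Thus one anti-vote gives a polynomial improvement when $k$ is polynomially larger than $m^2$. When $k\le m^2$, it improves the worst case by at most logarithmic factors. The theorem is the conjunction of Theorems 4.2–4.4.

### 4.2. Reward and Majority-vote Accuracy

**Theorem 4.2 (The Tilted Reward Attains the Rates).** *Let $m,k\ge2$ and $q\ge1$, and use the weights (1). There is a $\lambda>0$, depending only on $(m,k,q)$, with the following property. On every $k$-separated instance, every type-$q$ policy maximizing $J_\lambda$ satisfies, for all $n$,*

$$e_n\le(m-1)e^{-n/U},\qquad U=C\,m\,L^{2-2/q}\,k^{1+1/q}\log^6(mk).$$

*The constant $C$ is absolute.*

The bound does not depend on the number of possible traces. Taking $r=\lceil\log_2k\rceil$ gives cost $O(m^3k\log^6(mk))$. For fixed $m$, a one-round tally then matches the judge on every instance, up to logarithmic factors.

### 4.3. Limits of Error Shaping and Anti-votes

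A policy has *weighted votes* if it may give its vote any weight from a finite set of positive numbers of its choice. This includes voting weighted by confidence (Taubenfeld et al., 2025), or by any verifier that scores one trace at a time.

**Theorem 4.3 (Weighted Votes Do Not Improve the Exponent).** *For every $q\ge1$ and $m,k\ge C_q$, there is a $k$-separated instance on which every type-$q$ policy has cost at least $c_q\,m\,k^{1+1/q}$. This holds for all anti-vote weights, even with weighted votes.*

**Theorem 4.4 (Dependence on the Number of Answers).** *For $q\in\{1,2,3\}$ and $m,k\ge C$, with unweighted votes,*

$$N_q(m,k)\ge c\,m\,L^{2-2/q}\,k^{1+1/q}.$$

### 4.4. The Optimal Weight

For $q=3$ and $k\ge m^2$, formula (1) gives $\eta=(k/m^2)^{1/3}$. The next result shows that, for fixed $m\ge C$, this weight is forced up to logarithmic factors.

**Proposition 4.5 (The Weight Must Grow Like $k^{1/3}$).** *Let $m,k\ge C$ and $1\le K\le ck^{1/6}$. There is a $k$-separated instance on which every type-3 policy of cost at most $Kmk^{4/3}$ has*

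$$cK^{-2}\le\eta/k^{1/3}\le CK^{5/2}.$$

## 5. Related Works

**Inference-time Scaling.** The question and both mechanisms come from Baek et al. (2026). Liu (2026) describes the possible accuracy curves of binary voting, and Ousherovitch & Tewari (2026) study training objectives aligned with test-time aggregation. Correcting a tally with a second report also underlies the method of Prelec et al. (2017).

**Voting with Private Signals.** Our model is the one used by Austen-Smith & Banks (1996). The closest work is Chierichetti & Kleinberg (2014), who introduced proper scoring rules as a source of voting strategies. For $\ell_1$-separation $\delta$ and error probability $\beta$, they show that $O((|\mathcal S|\log|\mathcal S|)^2m^3\delta^{-2}\log(m/\beta))$ plurality votes suffice, and that $\Omega(m^3\delta^{-2}\log(1/\beta))$ can be necessary. Since $\delta$ can be of order $1/k$, their guarantee is quadratic in $k$. Our distinctions are invisible in terms of $\delta$, because even the judge needs order $\delta^{-2}$ samples in the worst case.

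Barelli et al. (2022) characterize when scoring rules aggregate information in the limit. Garg et al. (2019) compute error exponents of scoring rules for a fixed distribution of rankings. We optimize over the voters' strategies as well.

**Testing with Short Messages.** For two hypotheses, Pensia et al. (2022) show that one bit per sample costs only a factor $O(\log k)$ if the receiver may run an arbitrary test. Our receiver can only add up ballots. We borrow their grouping of likelihood ratios into dyadic scales. We also use integral representations of proper scoring rules (Schervish, 1989), the determinant argument of Kiefer & Wolfowitz (1960), and the exponential loss of boosting (Freund & Schapire, 1997).

## 6. Conclusion

Error shaping makes majority vote consistent whenever the traces identify the answer, but its cost can be the square of a judge's. Anti-votes lower the exponent, and the two mechanisms together do strictly better than either alone. A small change to the diverse failure reward attains the optimal rates.

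**Limitations.** The results concern an idealized model, and we report no experiments. We do not analyze whether neural training reaches the optimum of $J_\lambda$. The lower bounds concern the error exponent of a policy held fixed as $n$ grows. Our shaped votes carry no guarantee of single-sample accuracy, although for even $q$ the model's own answers need not change. For $q\ge4$, we determine the exponent of $k$ but not that of $m$.

## A. Theoretical Results and Deferred Proofs

### A.1. Assumptions

**One trace distribution per answer.** Dependence of the policy on the instance represents ideal training. Holding the trace distributions fixed separates better aggregation from better reasoning.

**Ballot format.** A ballot may not support and oppose the same answer, since this would create an extra weight $1-\eta$. Ballots that score all answers at once are outside the model.

**Abstention.** The lower bounds allow abstention. For odd $q$, the upper bound also holds when every sample must vote, as noted after its proof.

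### A.2. Proof of Theorem 4.2

*Proof.* An error requires $\sum_{i=1}^n(B^{(i)}_y-B^{(i)}_j)\le0$ for some $j\neq y$. Markov's inequality and a union bound give

$$e_n\le(m-1)(1-J_\lambda(\pi))^n.$$

It therefore suffices to construct one type-$q$ policy with $J_\lambda\ge1/U$.

Put $\varepsilon=1/k$, $x=L^2\varepsilon=\rho^{-q}$, $\Lambda=\log(mk)$ and $H=5\Lambda$. Let $\Xi$ be the set of powers of two in $[\sqrt\varepsilon/8,1]$, so that $|\Xi|\le4\Lambda$. For $\xi\in\Xi$ put $z_\xi=\min\{1,m\xi\}$, and note that $z_\xi\ge\sqrt x/8$.

**Lemma A.1 (Penalties at each scale).** *There are functions $a_j^\xi:\mathcal S\to[0,\infty)$ such that, with $D^\xi_{yj}=\mathbb E_y[a_j^\xi-a_y^\xi]$:*

1. *$a_j^\xi\le Hz_\xi$;*
2. *$\mathbb E_y\,a_y^\xi\le Hx/z_\xi$;*
3. *for $y\ne j$, every $D^\xi_{yj}$ is nonnegative, and $\sum_\xi D^\xi_{yj}\ge\varepsilon/(256|\Xi|)$.*

Divide all ballots by $\rho^r$, which only rescales $\lambda$. A vote now has weight $\rho^{-r}$, and the anti-vote weights are $1,\rho^{-1},\dots,\rho^{1-r}$. Assign each scale a weight $w_\xi\ge z_\xi$ as follows.

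- If $q$ is odd and $z_\xi\le\rho^{-r}$, call $\xi$ a *vote scale* and let $w_\xi=\rho^{-r}$. Then $w_\xi^2=x\rho$.
- Otherwise call $\xi$ an *anti-vote scale*, and let $w_\xi$ be the smallest anti-vote weight that is at least $z_\xi$. Then $w_\xi\le8\rho z_\xi$. This is clear if $z_\xi>\rho^{-r}$. In the remaining case $q=2r$, so $w_\xi=\rho\sqrt x\le8\rho z_\xi$.

On trace $s$, the policy draws $(\xi,j)$ uniformly from $\Xi\times[m]$ and computes $p=a_j^\xi(s)/(Hw_\xi)\in[0,1]$. At a vote scale, it votes for $j$ with probability $1-p$. At an anti-vote scale, it casts an anti-vote of weight $w_\xi$ against $j$ with probability $p$. Otherwise the ballot is blank. For even $q$ it casts no votes, so it has the required type.

Fix $y\ne j$ and let $X=B_y-B_j\in[-1,1]$. By part 3 of the lemma,

$$\Delta:=\mathbb E_yX=\frac{\sum_\xi D^\xi_{yj}}{m|\Xi|H}\ge\frac{c\,\varepsilon}{m\Lambda^3}.$$

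A vote scale contributes at most $2x\rho/(m|\Xi|)$ to $\mathbb E_yX^2$. By part 2, an anti-vote scale contributes

$$\frac{w_\xi\big(2\,\mathbb E_ya_y^\xi+D_{yj}^\xi\big)}{m|\Xi|H}\le\frac{16x\rho+D^\xi_{yj}/H}{m|\Xi|}.$$

Hence $\mathbb E_yX^2\le16x\rho/m+\Delta\le C_1\Lambda^3L^2\rho\,\Delta$ for an absolute constant $C_1\ge1$.

Take $\lambda=1/(2C_1\Lambda^3L^2\rho)\le1$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$1-\mathbb E_ye^{-\lambda X}\ge\frac{\lambda\Delta}2\ge\frac{c}{mkL^2\rho\Lambda^6}.$$

As $kL^2\rho=L^{2-2/q}k^{1+1/q}$, this is the required bound. $\square$

For odd $q$, a sample that cast no vote may instead vote uniformly among the answers it did not oppose. Because every $D^\xi_{yj}\ge0$, this does not decrease $\Delta$. The new second moment is at most $2\mathbb E_yX^2+8x\rho/m$, and the new $|X|$ is at most $2$. Only the constants change.

*Proof of Lemma A.1.* We need to distinguish all $\binom m2$ pairs with penalties whose total size is only linear in $m$. The following lemma makes this possible.

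**Lemma A.2 (Sparse witnesses).** *Let $\mathcal I$ be a finite set with sizes $\mu_I>0$ and vectors $v_I\in\mathbb R^m$, and let $b>0$. Say that $I$ witnesses $(y,j)$ if $|v_I(y)-v_I(j)|\ge1$. There are $\omega_I\in[0,1]$ with $\sum_I\omega_I\mu_I\le mb$ such that*

$$\sum_I\omega_I\mu_I\big(v_I(y)-v_I(j)\big)^2\ge b/2$$

*whenever the witnesses of $(y,j)$ have total size at least $b$.*

**Construction.** Let $P^*(s)=\max_jP_j(s)$, and discard traces with $P^*(s)=0$. Fix $\xi\in\Xi$. A *cell over $s$* is a set $I=\{s\}\times[u_I,(1+\xi)u_I]$, where $u_I$ is an integer power of $1+\xi$.

For each $(s,j)$ with $P_j(s)\ge\varepsilon P^*(s)/(4m)$, select the cell over $s$ satisfying

$$(1+\xi)u_I\le P_j(s)<(1+\xi)^2u_I.\tag{2}$$

Let $\mathcal I$ be the set of selected cells. Let $\mu_I=\xi u_I$ be the length of $I$, and let $v_I(j)$ be the fraction of $I$ lying below $P_j(s)$.

Apply Lemma A.2 with $b=\varepsilon/(32\xi|\Xi|)$. Let $\omega(s,u)$ equal $\omega_I$ on each selected cell and $0$ elsewhere. Define

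$$a_j^\xi(s)=\int_{P_j(s)}^\infty\omega(s,u)\,\frac{du}u+\sum_{s'}\int_0^{P_j(s')}\omega(s',u)\,du.$$

**Part 1.** At most $m$ cells are selected over $s$, and they lie in $[\varepsilon P^*(s)/(16m),\,P^*(s)]$. The first term is thus at most $\min\{m\xi,\log(16mk)\}\le3\Lambda z_\xi$. The second is at most $\min\{1,mb\}\le2z_\xi$, because $\varepsilon\le64\xi^2$.

**Part 2.** We have

$$\mathbb E_ya_y^\xi=\sum_s\int_0^\infty\omega(s,u)\min\{1,P_y(s)/u\}\,du\le mb.$$

If $m\le\sqrt k$, then $mb\le x/(m\xi)\le x/z_\xi$. Otherwise $x=1$, and part 1 gives the claim.

**Part 3.** Subtracting the two expectations gives

$$D^\xi_{yj}=\sum_s\int_{P_j(s)}^{P_y(s)}\omega(s,u)\,\frac{P_y(s)-u}u\,du.$$

Each of these oriented integrals is nonnegative. The part of a cell $I$ between the limits is an interval of length $\ell=\mu_I|v_I(y)-v_I(j)|$ on one side of $P_y(s)$. It contributes at least $\omega_I\ell^2/(2(1+\xi)u_I)$. Therefore

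$$D^\xi_{yj}\ge\frac\xi4\sum_I\omega_I\mu_I\big(v_I(y)-v_I(j)\big)^2.\tag{3}$$

It remains to find a scale with enough witnesses. Put $p=\max\{P_y,P_j\}$, $p'=\min\{P_y,P_j\}$ and, where $p>0$, $\tau=1-\sqrt{p'/p}$. Then $\sum_sp\tau^2\ge\varepsilon$.

Traces with $p<\varepsilon P^*/(4m)$ contribute at most $\varepsilon/4$ to this sum. Traces with $\tau<\sqrt\varepsilon/4$ contribute at most $\varepsilon/8$. Every remaining trace has $\tau\in[\xi,2\xi)$ for some $\xi\in\Xi$. For one such $\xi$, the corresponding set $T$ of remaining traces satisfies

$$4\xi^2\sum_{s\in T}p(s)\ge\frac{\varepsilon}{2|\Xi|}.$$

For $s\in T$, let $I$ be the cell selected by (2) for the larger of the two probabilities. Then

$$p'(s)\le(1-\xi)^2p(s)\le p(s)/(1+\xi)^2<u_I.$$

So $I$ witnesses $(y,j)$, and $\mu_I\ge\xi p(s)/4$. These witnesses have total size at least $b$. Lemma A.2 and (3) now give $D^\xi_{yj}\ge\xi b/8=\varepsilon/(256|\Xi|)$. $\square$

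*Proof of Lemma A.2.* Let $V=\frac b4\mathrm{Id}+\sum_I\omega_I\mu_Iv_Iv_I^\top$. Choose $\omega\in[0,1]^{\mathcal I}$ to maximize $b\log\det V-\sum_I\omega_I\mu_I$. The partial derivative in $\omega_I$ is $\mu_I(b\,v_I^\top V^{-1}v_I-1)$. It is nonnegative when $\omega_I>0$, so

$$\sum_I\omega_I\mu_I\le b\operatorname{tr}\Big(V^{-1}\sum_I\omega_I\mu_Iv_Iv_I^\top\Big)\le mb.$$

If all witnesses of $(y,j)$ have $\omega_I=1$, the conclusion is immediate. Otherwise some witness has a nonpositive partial derivative, so $v_I^\top V^{-1}v_I\le1/b$. Let $f$ be the difference of the $y$th and $j$th basis vectors. Cauchy–Schwarz gives $1\le(f^\top v_I)^2\le f^\top Vf/b$. The identity term contributes $b/2$ to $f^\top Vf$, so the remaining sum is at least $b/2$. $\square$

### A.3. Proof of Theorem 4.3

We first describe the instances used in all three lower bounds. From now on, $\lesssim$ and $\gtrsim$ hide constants depending only on $r$ and on the dimension $d$ below.

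**Boxes.** Let $\zeta=8(d+1)/k$. Choose *scales* $t_1,\dots,t_d\in[\zeta,1/8]$, and put $\delta_i=\sqrt{t_i\zeta}\le t_i$. The traces consist of $2d$ *symbols* $(i,0),(i,1)$ and some *tags*. For a tag $g$ and $\theta\in[0,1]^d$, let $P_{g,\theta}$ assign the masses

$$\frac1{d+1}\text{ to }g,\qquad\frac{\theta_i}{d+1}\text{ to }(i,1),\qquad\frac{1-\theta_i}{d+1}\text{ to }(i,0).$$

A *box* is a set of $4^d$ answers with distributions $P_{g,\theta}$, where $g$ is fixed and

$$\theta_i\in\{a_i,\ a_i+\delta_i,\ 1-a_i-\delta_i,\ 1-a_i\}\qquad(i\in[d]).$$

Here $a_i-t_i$ is a nonnegative integer multiple of $\delta_i$, and $a_i+\delta_i\le2t_i$. An answer is a *corner* if $\theta_i\in\{a_i,1-a_i\}$ for every $i$.

**Instances.** Take $M$ disjoint boxes with the same scales, where $4^dM\le m/4$. Repeat them for each of $\lfloor(m-2d)/(4^dM+1)\rfloor$ tags. This produces at least $m/4$ answers. For every symbol and tag, add an answer whose distribution is the point mass there. Pad to $m$ answers with point masses on fresh traces. Because of the point masses, an answer in a box never receives a sincere vote.

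The instance is $k$-separated. Pairs involving a point mass have $h^2\ge1/2$, and pairs with different tags have $h^2\ge2/(d+1)$. Two answers with the same tag differ in some $\theta_i$. If the values lie on the same side of $1/2$, then $(d+1)h^2\ge\delta_i^2/(8t_i)=\zeta/8$. If they lie on opposite sides, then $(d+1)h^2\ge1/8$.

**Quiet boxes.** Fix a policy and let $Q=8d\cdot4^{d+1}$. Call a box *quiet* if each of its answers $z$ satisfies $\Pr[B_z\ne0\mid s]\le Q/m$ for all $2d$ symbols $s$. A ballot has at most two nonzero entries, so at most $4dm/Q$ answers violate this condition. There are at least $m/4^{d+1}$ boxes, so at least half are quiet.

**Slopes.** Fix a corner $y$ and a coordinate $i$. Of the symbols $(i,0)$ and $(i,1)$, call the one less likely under $P_y$ *rare* and the other *common*. Let $y_i$ be the answer obtained by moving $\theta_i$ a distance $\delta_i$ toward $1/2$. For any answer $z$, define

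$$\sigma_i(z)=\frac m{d+1}\Big(\mathbb E[B_z\mid\text{common}]-\mathbb E[B_z\mid\text{rare}]\Big).$$

Moving $\theta_i$ a distance $u$ in the direction from $y$ to $y_i$ lowers the expected score of $z$ by $u\,\sigma_i(z)/m$.

**Lemma A.3 (The best corner).** *Suppose the cost is less than $N=m\kappa/\zeta$, where $N\ge1$. Every quiet box has a corner $y$ with $W:=m\,\mathbb E_yB_y^2>0$ such that, for every $i$,*

$$2\sigma_i(y)\ \ge\ \sigma_i(y)-\sigma_i(y_i)\ \ge\ \sqrt{\frac W{2\kappa t_i}}.\tag{4}$$

*Among all answers with the same tag that differ from $y$ only in $\theta_i$, the slope $\sigma_i$ decreases in the direction from $y$ to $y_i$. Moreover, each coordinate $i$ satisfies one of the following.*

- *It is* served by votes: *the answer $y$ receives votes, and $\sigma_i(y)^2\lesssim W$. With unweighted votes, also $\sigma_i(y)\lesssim\min\{1,W\}$.*
- *It is* served by an anti-vote weight $\eta$: *we have $\sigma_i(y)\lesssim\min\{\eta,\ W/(\eta t_i)\}$.*

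Combining these alternatives with (4) gives:

$$\text{served by votes}\ \Longrightarrow\ \kappa t_i\gtrsim1,\tag{5}$$

$$\text{served by unweighted votes}\ \Longrightarrow\ 1/(\kappa t_i)\lesssim W\lesssim\kappa t_i,\tag{6}$$

$$\text{served by }\eta\ \Longrightarrow\ W/\kappa\lesssim\eta^2t_i\lesssim\kappa W.\tag{7}$$

*Proof of Theorem 4.3.* Take $d=r+1$, $M=1$ and $a_i=t_i$. Put $\gamma=(8\zeta)^{-1/q}$ and $t_i=\zeta\gamma^{2(i-1)}$. The largest scale is $1/8$ if $q=2r$, and $1/(8\gamma)$ if $q=2r+1$.

Let $N=m\kappa/\zeta\ge1$ exceed the cost, and apply Lemma A.3 to a quiet box. If some coordinate is served by votes, then $q$ is odd and (5) gives $\kappa\gtrsim\gamma$. Otherwise two of the $r+1$ coordinates are served by the same weight. Their scales differ by a factor of at least $\gamma^2$, so (7) gives $\gamma^2\lesssim\kappa^2$. In both cases,

$$N\gtrsim m\gamma/\zeta\gtrsim mk^{1+1/q}.$$

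For large $k$ the resulting bound exceeds $1$, so it also bounds the cost. $\square$

*Proof of Lemma A.3.* Write $\Delta_{zz'}=\mathbb E_z[B_z-B_{z'}]$ and $u^\pm=\max\{\pm u,0\}$.

**Step 1: each lead must exceed the noise.** We claim that for all $z\ne z'$,

$$\Delta_{zz'}>0,\qquad N\Delta_{zz'}^2\ge\mathbb E_z\big[(B_z^-)^2+(B_{z'}^+)^2\big].\tag{8}$$

Let $X=B_z-B_{z'}$ under $P_z$, with independent copies $X_1,X_2,\dots$. Then $e_n\ge\frac12\Pr[X_1+\dots+X_n\le0]$. For finitely supported $X$, the theorem of Chernoff (1952) states that

$$\lim_n\Pr[X_1+\dots+X_n\le0]^{1/n}=\inf_{\lambda\ge0}\mathbb Ee^{-\lambda X}.$$

The infimum is therefore at most $e^{-1/N}\le1-1/(2N)$. Jensen's inequality gives $\Delta_{zz'}>0$.

If $\mathbb E(X^-)^2>0$, the inequality $e^{-u}\ge1-u+(u^-)^2/2$ shows that the infimum is at least $1-\Delta_{zz'}^2/(2\mathbb E(X^-)^2)$. So in all cases $N\Delta_{zz'}^2\ge\mathbb E(X^-)^2$.

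A ballot has at most one positive and one negative entry. Thus, whenever $B_z<0$ or $B_{z'}>0$, we have $X=-B_z^--B_{z'}^+$. This proves (8).

**Step 2: choosing the corner.** Let $y$ maximize $G(z)=\mathbb E_zB_z$ over the box. By (8), any distinct $z,z'$ in the box satisfy

$$\mathbb E_zB_{z'}<G(z)\le G(y).\tag{9}$$

The expected score of $y$ is affine in $\theta_i$, and by (9) it is uniquely maximized over the box at $y$. Hence $y$ is a corner and $\sigma_i(y)>0$ for all $i$. Since $P_y$ gives positive mass to every symbol, $W>0$.

**Step 3: the slope inequalities.** Suppose $z'$ is obtained from $z$ by moving $\theta_i$ a distance $u>0$ in the direction from $y$ to $y_i$. Then

$$\Delta_{zz'}+\Delta_{z'z}=\frac um\big(\sigma_i(z)-\sigma_i(z')\big).$$

The left side is positive, which proves the monotonicity of the slopes.

Now apply (8) to $(y,y_i)$ and to $(y_i,y)$. Since $P_{y_i}\ge P_y/2$ pointwise,

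$$N(\Delta_{yy_i}+\Delta_{y_iy})^2\ge\mathbb E_y(B_y^-)^2+\tfrac12\mathbb E_y(B_y^+)^2\ge\frac W{2m}.$$

As $N\delta_i^2=m\kappa t_i$, this is the second inequality in (4).

For the first, let $\bar y$ be obtained from $y$ by replacing $\theta_i$ with $1-\theta_i$. Its distance from $y_i$ in that coordinate is $u=1-2a_i-\delta_i\ge1/2\ge\delta_i$. Using (9), and then $G(y_i)\ge\mathbb E_{y_i}B_y$, we get

$$G(y)\ge\mathbb E_{\bar y}B_{y_i}=G(y_i)-\frac um\sigma_i(y_i)\ge G(y)-\frac{\delta_i}m\sigma_i(y)-\frac um\sigma_i(y_i).$$

Hence $-\sigma_i(y_i)\le\sigma_i(y)$, as required.

**Step 4: serving each coordinate.** Let $v=\mathbb E[B_y^+\mid\text{common}]$ and $\alpha_\ell=\Pr[B_y=-\eta_\ell\mid\text{rare}]$. Then

$$\sigma_i(y)\le m\Big(v+\sum_{\ell=1}^r\eta_\ell\alpha_\ell\Big).$$

One of these $r+1$ terms is $\gtrsim\sigma_i(y)/m$.

Suppose it is $v$. The common symbol has probability $\gtrsim1$ under $P_y$, so $\mathbb E[B_y^2\mid\text{common}]\lesssim W/m$. Quietness and Cauchy–Schwarz give $v^2\lesssim W/m^2$. With unweighted votes, $v$ is both the conditional probability of a vote for $y$ and the conditional second moment of $B_y^+$. In that case $v\lesssim\min\{1,W\}/m$.

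Suppose instead it is $\eta_\ell\alpha_\ell$. Quietness gives $\alpha_\ell\lesssim1/m$. The rare symbol has probability $\gtrsim t_i$, so $\eta_\ell^2\alpha_\ell t_i\lesssim W/m$. These are the two stated alternatives. $\square$

### A.4. Proof of Theorem 4.4

*Proof.* Theorem 4.3 covers the case $q=1$ and the case $L\le16000$. So assume $r=1$ and $M:=\lfloor L/1000\rfloor\ge16$. Take $d=2$, so that $\zeta=24/k$. Let $t_1=\zeta$ and $t_2=t$, where

$$t=1/8\quad\text{if }q=2,\qquad t=(M^2\zeta)^{1/3}\quad\text{if }q=3.$$

In both cases $4M^2\zeta\le t\le1/8$, and hence $2M\delta_2\le t$. We may therefore use the $M$ disjoint boxes with $a_1=t_1$ and $a_2=t+2b\delta_2$, for $0\le b<M$.

Let $N=m\kappa/\zeta\ge1$ exceed the cost. Some tag has at least $M/2$ quiet boxes. In at least $M/8$ of them, the corner from Lemma A.3 occupies the same one of the four corner positions. These corners differ only in $\theta_2$ and lie on the same side of $1/2$.

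Order them toward $1/2$. Denote their slopes in the second coordinate by $s_1,\dots,s_p$, and their values of $W$ by $W_1,\dots,W_p$. By (4) and the monotonicity of slopes, $s_1>\dots>s_p>0$ and

$$\sqrt{s_b}-\sqrt{s_{b+1}}\ge\frac{s_b-s_{b+1}}{2\sqrt{s_b}}\gtrsim\sqrt{\frac{W_b}{\kappa t s_b}}\qquad(b<p).\tag{10}$$

If the first coordinate of any of these corners is served by votes, then (5) gives $\kappa\gtrsim k$. Then $N\gtrsim mk^2$, which suffices. Otherwise (7) gives

$$W_b\lesssim\eta^2\zeta\kappa\qquad\text{for all }b.\tag{11}$$

We count the indices $b<p$ according to how the second coordinate is served.

**Served by votes.** Here $s_b\lesssim\min\{1,W_b\}$. So $\sqrt{s_b}\lesssim1$, and the decrement in (10) is $\gtrsim(\kappa t)^{-1/2}$. Since the sequence is positive and decreasing, there are $\lesssim\sqrt{\kappa t}$ such indices.

**Served by $\eta$.** Here $s_b\lesssim W_b/(\eta t)$. By (11), $\sqrt{s_b}\lesssim\sqrt{\eta\zeta\kappa/t}$, and the decrement in (10) is $\gtrsim\sqrt{\eta/\kappa}$. There are therefore $\lesssim\kappa\sqrt{\zeta/t}$ such indices.

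Since $p-1\ge M/16$, we conclude that

$$M\lesssim\sqrt{\kappa t}+\kappa\sqrt{\zeta/t}.$$

For $q=2$ no coordinate is served by votes, so the first term is absent and $\kappa\gtrsim M\sqrt k$. For $q=3$,

$$\kappa\gtrsim\min\big\{M^2/t,\ M\sqrt{t/\zeta}\big\}=M^{4/3}\zeta^{-1/3}.$$

Substituting into $N=m\kappa/\zeta$ proves both cases. $\square$

### A.5. Proof of Proposition 4.5

*Proof.* Take $d=3$, so that $\zeta=32/k$, and let $\kappa=33Kk^{1/3}$. Then $m\kappa/\zeta$ exceeds the cost. Use $M=1$ and $a_i=t_i$, with

$$t_1=\zeta,\qquad t_2=c_0/\kappa,\qquad t_3=C_0\zeta\kappa^2.$$

Here $c_0$ is small and $C_0$ is large relative to the constants in (5) and (7). The assumption $K\le ck^{1/6}$ ensures that all three scales lie in $[\zeta,1/8]$.

Apply Lemma A.3 to a quiet box. By (5), the first two coordinates are not served by votes, so both are served by $\eta$. By (7) and the choice of $C_0$, the third cannot also be served by $\eta$. It is therefore served by votes, and (6) gives

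$$\frac1{\zeta\kappa^3}\lesssim W\lesssim\zeta\kappa^3.$$

Applying (7) to the first coordinate gives $\eta^2\gtrsim W/(\zeta\kappa)\gtrsim1/(\zeta^2\kappa^4)$. Applying it to the second gives $\eta^2\lesssim\kappa^2W\lesssim\zeta\kappa^5$. Substituting the values of $\zeta$ and $\kappa$ yields

$$K^{-2}k^{1/3}\lesssim\eta\lesssim K^{5/2}k^{1/3}.\qquad\square$$
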